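\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\tes}{\tau^{es}}

\begin{document}

\title{Persistent singularities in normal mixtures\\ with any number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
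We study the singularities that appear on the level sets of a normal mixture with $k$ components as the mixing proportions vary. In the bivariate case, for arbitrary covariance matrices and almost all means, the equisingular codimensions of the singular points on any level curve add up to at most $k$. Conversely, every collection of real equisingularity types satisfying this inequality occurs for a nonempty open set of means and covariance matrices, except for a saddle when $k=1$. In any dimension, a prescribed collection of contact classes with finite Tjurina numbers and semidefinite Hessians occurs for a set of means and covariance matrices of positive measure if and only if the Tjurina numbers add up to at most $k$.
\end{abstract}

\section{Introduction}
The shape of a mixture density changes with the mixing proportions: modes are born, merge and overtake each other. These events are recorded by the singular points of its level sets. The purpose of this paper is to decide which singularities can occur in a way that survives a perturbation of the components.

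For $i=1,\dots,k$, let
\[
f_i(\bx)=\frac{1}{(2\pi)^{d/2}|\Sigma_i|^{1/2}}\exp\Big(-\frac12(\bx-\bmu_i)^T\Sigma_i^{-1}(\bx-\bmu_i)\Big)
\]
be a normal density on $\R^d$. We consider the product mapping $F=(f_1,\dots,f_k)\colon\R^d\to\R^k$ and the functions
\[
M_c=c\cdot F=c_1f_1+\dots+c_kf_k,\qquad c\in\R_{>0}^k .
\]
We call $\{M_c=1\}$ a {\it contour} of $F$. Since $c$ is not normalized, the contours are all the positive level sets of all the mixtures of $f_1,\dots,f_k$ with positive proportions. The singular points of a contour are the critical points of $M_c$ lying on it. They describe the contact of $F$ with a hyperplane.

Kabata, Matsumoto, Uchida and Ueki \cite{KMUU}, building on \cite{Lindsay,RL}, proposed to study mixtures through the singularity theory of $F$. For $d=k=2$ they classified $F$ up to $\mathcal A$-equivalence and compared the classes with the number of modes. Work on larger $d$ and $k$ has mostly concerned the number of modes and critical points \cite{RR,AEH,OK}, which is now known to be finite \cite{AR,Okuno}. We ask instead for the {\it types} of the critical points. Since $\mathcal A$-equivalence does not preserve hyperplanes, this is a question about more than the $\mathcal A$-class of $F$.

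For $d=2$ the answer is a single inequality. Let $\tes$ be the equisingular codimension of a plane curve singularity, which equals its Milnor number minus its number of moduli. For arbitrary covariance matrices and almost all means, the singular points $\bx_1,\dots,\bx_s$ of every contour satisfy
\begin{equation}\label{eq:main}
\tes(\bx_1)+\dots+\tes(\bx_s)\le k .
\end{equation}
Conversely, every collection of real equisingularity types satisfying (\ref{eq:main}) is the collection of singular points of a contour, for a nonempty open set of means and covariance matrices. The only exception is that a single normal density has no saddle (Theorem \ref{thm:plane}). Table \ref{tab} shows the beginning of the classification.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c|l||c|l}
\hline
$k$ & New singularities & $k$ & New singularities\\
\hline\hline
1 & $A_1$ (isolated point) & 5 & $A_5$, $D_5$\\
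2 & $A_1$ (saddle), $A_2$ & 6 & $A_6$, $D_6$, $E_6$\\
3 & $A_3$ & 7 & $A_7$, $D_7$, $E_7$\\
4 & $A_4$, $D_4$ & 8 & $A_8$, $D_8$, $E_8$, $X_9$\\
\hline
\end{tabular}
\end{center}
\caption{Singularities of contours that first occur for an open set of bivariate components when there are $k$ components, in the notation of \cite{AGV}.}
\label{tab}
\end{table}

In any dimension, the same criterion holds for prescribed contact classes of finite codimension with semidefinite Hessians, with the Tjurina number $\tau$ in place of $\tes$ (Theorem \ref{thm:general}). In particular, a mode with finite Tjurina number $\tau$ needs exactly $\tau$ components in order to occur persistently. For contact classes with indefinite Hessians we obtain upper and lower bounds. In both theorems the existence statement uses covariance matrices of our choice, and we make no existence claim for equal covariance matrices.

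Section 2 collects the facts about strata of germs that we need. In Section 3 we prove a transversality theorem, which gives the necessity of the inequalities. Section 4 contains the main construction, which realizes a singularity without a single component to spare. In Section 5 we show that the construction applies to equisingularity types. The classification is proved in Section 6 and illustrated in Section 7.

\begin{rem}
The argument of Section 3 adapts an idea of Mather \cite{Mather} on generic projections; see Ichiki \cite{Ichiki} for its use with generalized distance-squared mappings. The closest statistical results concern the nonparametric maximum likelihood estimator, which is supported on the global maxima of one particular $M_c$ whose means are the data \cite{SGS}. Wang \cite{Wang} proved that this estimator is unique for almost all data. The nondegeneracy of those maxima is proved in \cite{PS,GM} when there are few of them relative to the sample size.

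The construction of Section 4 proceeds degree by degree, in the spirit of complete transversals \cite{BKP}. It may be compared with the problem of prescribing singularities on plane algebraic curves of a given degree. There the general sufficient condition of \cite{GLS98} matches the necessary one only up to a constant factor.
\end{rem}

\section{Strata of singular germs}
Let $\cO$ be the ring of real analytic germs at $0\in\R^d$, with maximal ideal $\m$, and put $J^r=\cO/\m^{r+1}$. Germs at other points are moved to $0$ by translation. We write $H^e$ for the space of forms of degree $e$. For a linear subspace $S\subset\cO$ we put
\[
\ini_eS=(S\cap\m^e+\m^{e+1})/\m^{e+1}\subset H^e .
\]
This space depends only on $S+\m^{e+1}$. For $h\in\m^2$, let $J(h)$ be the ideal generated by the partial derivatives. The Milnor and Tjurina numbers are $\nu(h)=\dim\cO/J(h)$ and $\tau(h)=\dim\cO/(h\cO+J(h))$. One is finite if and only if the other is.

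\begin{defin}
Let $W\subset\m^2/\m^{r+1}$ be a submanifold of $J^r$. We write $w\in W$ if the $r$-jet of the germ $w$ lies in $W$, and denote by $T(w)\subset\cO$ the inverse image of the tangent space of $W$ at this jet. We call $W$ a {\it stratum} if $T(w)$ is an ideal containing $\m^r+\m J(w)$ for every $w\in W$. We then put
\[
I(w)=T(w)+\R\{\partial_1w,\dots,\partial_dw\},\qquad \delta(W)=\operatorname{codim}_{J^r}W-d .
\]
\end{defin}

The space $I(w)$ is an ideal, it depends only on the $r$-jet of $w$, and $\m I(w)\subset T(w)$. We may increase $r$ by taking the inverse image of $W$. We use three kinds of strata, all semialgebraic.

\medskip
(a) The set $W_0=\m^2/\m^{r+1}$ of all singular jets is a stratum with $\delta(W_0)=1$.

\medskip
(b) The {\it contact class} $\cK(h)$ consists of the germs $u\cdot(h\circ\varphi)$, where $u(0)\ne0$ and $\varphi$ is a local analytic diffeomorphism. We denote by $\cK^+(h)$ the part obtained with $u(0)>0$. If $r>\nu(h)$, then by finite determinacy both sets are defined by their $r$-jets. They are strata with
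\[
T(w)=w\cO+\m J(w),\qquad I(w)=w\cO+J(w),\qquad \delta=\dim\cO/I(w)=\tau(h).
\]

(c) Let $d=2$ and $r>\nu$, and let $X_\nu\subset J^r$ consist of the jets of germs in $\m^2$ with Milnor number $\nu$. A {\it real equisingularity type} is the union of the contact classes that meet a given connected component of $X_\nu$. There are countably many such types. They are the real forms of the topological types of reduced complex plane curve germs. We use the following classical results.

\begin{thm}[Zariski, Wahl, Teissier; see \cite{Wahl} and {\cite[Ch.~II, \S2]{GLS}}]\label{thm:wahl}
An analytic family of plane curve germs with constant finite Milnor number has constant multiplicity. The set $X_\nu$ is smooth, and its tangent space at $w$ is given by an ideal $I^{es}_{\rm fix}(w)\supset w\cO+\m J(w)$. The equisingularity ideal is $I^{es}(w)=I^{es}_{\rm fix}(w)\oplus\R\,\partial_1w\oplus\R\,\partial_2w$.
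\end{thm}

These results are usually stated over $\C$, and the real version follows by taking real points. Thus each real equisingularity type is a stratum with $I=I^{es}$ and $\delta=\dim\cO/I^{es}=:\tes$. For the simple singularities $A_n,D_n,E_n$ one has $\tes=\tau=n$.

\begin{defin}
Let $W_1,\dots,W_s$ be strata. A {\it realization} of them by $F$ is a tuple $(c,\bx_1,\dots,\bx_s)$ with distinct points $\bx_a$, such that the germ $w_a$ of $M_c-1$ at $\bx_a$ lies in $W_a$ for each $a$. It is {\it regular} if $f_1,\dots,f_k$ span the algebra
\[
Q=\cO/I(w_1)\oplus\dots\oplus\cO/I(w_s).
\]
\end{defin}

Regularity says exactly that $(c,\bx_1,\dots,\bx_s)\mapsto(j^rw_1,\dots,j^rw_s)$ is transverse to $W_1\times\dots\times W_s$. Hence the regular realizations form a manifold of dimension $k-\sum_a\delta(W_a)$, and each of them persists under small changes of the means and covariance matrices. For contact classes, regularity means that the weights $c$ give a simultaneous versal deformation of the $s$ singularities.

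\section{Product mappings with generic means}
In this section $\Sigma_1,\dots,\Sigma_k$ are fixed and arbitrary, and $\bmu=(\bmu_1,\dots,\bmu_k)$ varies in $\R^{dk}$.

A semianalytic set is a countable union of analytic manifolds \cite{BM}. By Sard's theorem, if its projection to $\R^{dk}$ is not a null set, then the projection has an analytic section over some open ball. Suppose that $c$ and a point $\bx_a$ depend analytically on $\bmu$, and put $w_a(\xi)=M_c(\bx_a+\xi)-1$. If $\partial$ is differentiation with respect to $\bmu_i$ in a direction $v$, then with $\bx=\bx_a+\xi$ we have
\begin{equation}\label{eq:der}
\partial w_a=\sum_l(\partial c_l)f_l+c_i\,v^T\Sigma_i^{-1}(\bx-\bmu_i)\,f_i+\partial\bx_a\cdot\nabla w_a .
\end{equation}

\begin{thm}\label{thm:trans}
Let $W_1,\dots,W_s$ be semialgebraic strata. For almost all $\bmu$, every realization of $W_1,\dots,W_s$ by $F$ is regular. In particular, for such $\bmu$ there is no realization unless $\sum_a\delta(W_a)\le k$.
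\end{thm}

\begin{proof}
The tuples $(\bmu,c,\bx_1,\dots,\bx_s)$ giving realizations that are not regular form a semianalytic set. If the statement fails, this set has an analytic section over a ball. Along the section $w_a\in W_a$, so $\partial w_a\in T(w_a)$.

Fix a point of the ball, and let $E\subset Q$ be the span of $f_1,\dots,f_k$. The last term of (\ref{eq:der}) lies in $I(w_a)$, and the other two terms on the right form a function on $\R^d$ that does not depend on $a$. Therefore $v^T\Sigma_i^{-1}(\bx-\bmu_i)f_i\in E$ for all $i$ and $v$. Thus $E$ is stable under multiplication by polynomials. The points $\bx_a$ are distinct, so polynomials map onto $Q$, and $E$ is an ideal. It contains the unit $f_1$. Hence $E=Q$, a contradiction.
\end{proof}

An isolated real critical point can have infinite Milnor number, as $(x^2+y^2)^2$ shows. We exclude this separately.

\begin{prop}\label{prop:finite}
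For almost all $\bmu$, every singular point of every contour of $F$ has finite Milnor number.
\end{prop}

\begin{proof}
By Nakayama's lemma, $\nu(w)=\infty$ if and only if $\dim\cO/(J(w)+\m^e)\ge e$ for all $e$. These conditions, together with $M_c(\bx_1)=1$, are given by the vanishing of entire functions of $(\bmu,c,\bx_1)$. So they define an analytic set. Suppose that it has an analytic section over a ball.

Let $K$ be the field of fractions of the analytic functions on the ball, and regard $w=w_1$ as an element of $K[[\xi]]$. The same rank conditions hold over $K$, so $K[[\xi]]/J(w)$ has positive Krull dimension. By normalizing a one-dimensional quotient domain, we get a finite extension $K'$ of $K$ and a nonzero arc $\alpha\in tK'[[t]]^d$ with $(\nabla w)(\alpha)=0$. Since $w(0)=0$, also $w(\alpha)=0$.

Each derivation $\partial$ extends to $K'$ and acts coefficientwise on $K'[[t]]$. Applying it to $w(\alpha)=0$ gives $(\partial w)(\alpha)=0$. By (\ref{eq:der}), the $K$-span of the series $f_l(\bx_1+\alpha)$ is stable under multiplication by each coordinate of $\alpha$. This is impossible, since the span is nonzero and finite-dimensional, and some coordinate of $\alpha$ is a nonzero series of positive order.
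\end{proof}

\section{Realization by normal densities}
We now construct regular realizations with exactly $\delta(W)$ components. The construction uses the following properties of a stratum.

\begin{defin}
A nonempty stratum $W\subset\m^3/\m^{r+1}$, $r\ge4$, is {\it admissible} if the following hold.
\begin{enumerate}
\item[(A1)] For every $e$, the numbers
\[
p_e=\dim\cO/(T(w)+\m^e),\qquad q_e=\dim\cO/(I(w)+\m^e)
\]
do not depend on $w\in W$. Moreover $q_r=\delta(W)$.
\item[(A2)] If $w\in W$, $4\le j\le r$ and $\gamma\in\m\,(T(w)\cap\m^{j-1})$, then there is a continuous path $w_t$ ($0\le t\le1$) in $W$ with $w_0=w$ and $w_t\equiv w+t\gamma \bmod \m^{j+1}$.
\item[(A3)] $W$ is invariant under multiplication by positive constants.
\end{enumerate}
\end{defin}

Note that $q_e\ge p_e-d$ and $p_r=\delta(W)+d$. It is essential that $\gamma$ in (A2) need not be small.

\begin{lem}\label{lem:orbit}
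If $h\in\m^3$ and $\tau(h)<\infty$, then $\cK^+(h)$ is admissible.
\end{lem}

\begin{proof}
(A1) holds by homogeneity, and (A3) is clear. In (A2) we have $\gamma\in\m w+\m^2J(w)$. So $\gamma=Lw$, where $L$ is the sum of multiplication by an element of $\m$ and a vector field with coefficients in $\m^2$. The operator $L$ raises orders. The path $w_t=\exp(tL)w$ lies in $\cK^+(h)$, and $w_t=w+t\gamma+\frac12t^2L\gamma+\cdots\equiv w+t\gamma\bmod\m^{j+1}$.
\end{proof}

Let $W$ be admissible, and let $\pi_j\colon W\to J^j$ be the truncation. The image of its differential at $w$ is $(T(w)+\m^{j+1})/\m^{j+1}$, so $\pi_j$ has constant rank. By the constant rank theorem, its fibres are manifolds, and $T(w)+\m^{j+1}$ is locally constant on each fibre.

\begin{lem}\label{lem:path}
For a path as in {\rm (A2)}, we have
\begin{gather*}
T(w_1)+\m^j=T(w)+\m^j,\qquad I(w_1)+\m^{j-1}=I(w)+\m^{j-1},\\
\ini_{j-1}I(w_1)=\ini_{j-1}I(w).
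\end{gather*}
\end{lem}

\begin{proof}
The path lies in a fibre of $\pi_{j-1}$, which gives the first two equalities. For the third, write $T=T(w)$ and $I=I(w)$. Let $v\in\R^d$ satisfy $\partial_vw\in T+\m^{j-1}$. We claim that
\begin{equation}\label{eq:dv}
\partial_v\gamma\in T+\m^j .
\end{equation}
Any $\theta\in T\cap\m^{j-1}$ is the velocity at $w$ of a curve $\tilde w_t$ in the fibre of $\pi_{j-2}$. Along this curve $T(\tilde w_t)+\m^{j-1}$ is constant. So the linear maps
\[
L_t\colon\R^d\to\cO/(T+\m^{j-1}),\qquad v'\mapsto\partial_{v'}\tilde w_t ,
\]
have constant rank $p_{j-1}-q_{j-1}$. The derivative at $t=0$ of a family of constant rank sends $\ker L_0$ into the image of $L_0$. Hence $\partial_v\theta\in I+\m^{j-1}$. Now write $\gamma=\sum x_b\theta_b$ with $\theta_b\in T\cap\m^{j-1}$. Then $\partial_v\gamma=\sum v_b\theta_b+\sum x_b\partial_v\theta_b$, and (\ref{eq:dv}) follows from $\m I\subset T$.

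Every element of $I\cap\m^{j-1}$ is congruent modulo $T$ to $\partial_vw$ for such a $v$. Since $\partial_vw\equiv\partial_vw_1-\partial_v\gamma\bmod\m^j$, it lies in $I(w_1)+\m^j$ by (\ref{eq:dv}). So $\ini_{j-1}I\subset\ini_{j-1}I(w_1)$, and the dimensions agree by (A1).
\end{proof}

By a {\it Gaussian} we mean a positive multiple of a normal density. Equivalently, it is the exponential of a quadratic polynomial with negative definite quadratic part. The Gaussians form a manifold $\cG$. The next lemma provides Gaussians that are almost invisible below degree $j$ and contribute a term of either sign in degree $j$.

\begin{lem}\label{lem:hermite}
Let $j\ge1$ and $\ell\in H^1$. There are Gaussians $G_\varepsilon(\ell,\ell')$, for $\varepsilon>0$ and $\ell'\in H^1$, with the following properties.
\begin{enumerate}
\item The $j$-jet of $G_\varepsilon(\ell,\ell')$ is polynomial in $(\varepsilon,\ell')$, and its value at $\varepsilon=0$ is $\ell^{j-1}\ell'$.
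\item As $\varepsilon\to0$ with $\ell'$ bounded, the $(j-1)$-jet of $\varepsilon^{1-2j}G_\varepsilon(\ell,\ell')(\varepsilon^2\bx)$ tends to $\sum_{i<j}b_i\ell^i$, where the $b_i$ are positive constants depending only on $i$ and $j$.
\end{enumerate}
\end{lem}

\begin{proof}
The Hermite polynomials are defined by $\exp(zt-t^2/2)=\sum He_i(z)t^i/i!$. Let $z$ be the largest root of $He_j$. By the interlacing of roots, $He_i(z)>0$ for $i<j$. So a positive multiple $\psi(t)=\sum b_it^i$ of $\exp(zt-t^2/2)$ has $b_j=0$, $b_{j-1}=1$ and $b_i>0$ for $i<j$. Put
\[
G_\varepsilon(\ell,\ell')=\varepsilon^{2j-1}\,\psi(\ell/\varepsilon^2)\exp\big(\ell'/\varepsilon-|\bx|^2\big).
\]
Its part of degree $i$ is $\varepsilon^{2j-1-2i}\big(b_i\ell^i+\varepsilon b_{i-1}\ell^{i-1}\ell'+O(\varepsilon^2)\big)$, where $b_{-1}=0$ and the expression in parentheses is polynomial in $(\varepsilon,\ell')$. Both properties follow.
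\end{proof}

\begin{thm}\label{thm:real}
Every admissible stratum $W$ has a regular realization with $\delta(W)$ components.
\end{thm}

\begin{proof}
For a tuple $g=(g_i)$ of Gaussians, let $\sigma_j(g)\in J^j$ be the $j$-jet of $\sum g_i-1$ at $0$. Put $k_3=d+1$ and $k_j=p_j-d$ for $j\ge4$. Since $T(w)\subset\m^3$, we have $p_3=\binom{d+2}{2}$, and so $k_3\le p_3-d$. Therefore
\begin{equation}\label{eq:k}
k_j\le q_j\quad(j\ge3),\qquad k_j-k_{j-1}\ge p_j-p_{j-1}\quad(j\ge4).
\end{equation}
We prove by induction on $j=3,\dots,r$ that there are $g\in\cG^{k_j}$ and $w\in W$ with the following properties.
\begin{enumerate}
\item[(i)] The map $\sigma_j-\pi_j\colon\cG^{k_j}\times W\to J^j$ vanishes at $(g,w)$ and is a submersion there.
\item[(ii)] For every $e\le j$, the classes of the $g_i$ in $\cO/(I(w)+\m^e)$ have the maximal rank $\min(k_j,q_e)$.
\end{enumerate}
The case $j=r$ is the theorem, because $k_r=q_r=\delta(W)$ and $\m^r\subset I(w)$.

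\medskip\noindent
{\it Step 1: the case $j=3$.} Take linear forms $\ell_0,\dots,\ell_d$ that span $H^1$ and have sum zero. Put
\[
C=\frac1{d+1}\sum_i\ell_i^2,\qquad g_i=\frac{1}{d+1}\exp\Big(\ell_i-\frac{\ell_i^2}{6}-\frac C3\Big).
\]
These are Gaussians, since $C$ is positive definite. From $\exp(\ell-\ell^2/6)\equiv1+\ell+\ell^2/3\bmod\m^4$ we get $\sum g_i\equiv1\bmod\m^4$. Moreover the $g_i$ form a basis of $\cO/\m^2$.

The image of $d\sigma_3$ is spanned by the products of the $g_i$ with polynomials of degree at most $2$. It contains these polynomials because $\sum g_i\equiv 1$. It contains $H^3=H^2H^1$ because the $g_i$ span $\cO/\m^2$. So $\sigma_3$ is a submersion at $g$, with value $0$. By (A3), $W$ contains germs with arbitrarily small $3$-jet, and a small perturbation of $g$ gives (i). Since $I(w)\subset\m^2$, (ii) holds as well.

\medskip\noindent
{\it Step 2: the choice of directions.} Let $j\ge4$, and let $(g,w)$ satisfy (i) and (ii) for $j-1$. Let $E$ be the span of the $g_i$. By (ii) and (\ref{eq:k}), the $g_i$ are linearly independent modulo $I(w)+\m^{j-1}$. Put $n=k_j-k_{j-1}$ and $B_i=H^i/\ini_i(E+I(w))$. Then
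\begin{equation}\label{eq:B}
\sum_{i<e}\dim B_i=q_e-\min(k_{j-1},q_e)\qquad(e\le j).
\end{equation}
As $\ell$ runs over $H^1$, the vectors $(\ell^i)_{i<e}$ span $\bigoplus_{i<e}H^i$. Also $\ini_{j-1}T(w)$ has codimension $p_j-p_{j-1}\le n$ in $H^{j-1}$. Hence generic linear forms $\ell_1,\dots,\ell_n$ have the following two properties.
\begin{enumerate}
\item[($\alpha$)] The powers $\ell_a^{j-1}$ span $H^{j-1}/\ini_{j-1}T(w)$.
\item[($\beta$)] For each $e\le j$, the $n$ vectors $(\ell_a^i)_{i<e}$ have maximal rank in $\bigoplus_{i<e}B_i$.
\end{enumerate}
We fix such forms.

\medskip\noindent
{\it Step 3: property {\rm (i)}.} Multiplying ($\alpha$) by $H^1$, we get
\begin{equation}\label{eq:H}
H^j=\sum_a\ell_a^{j-1}H^1+H^1\ini_{j-1}T(w).
\end{equation}
The germs $\sum g_i-1$ and $w$ agree modulo $\m^j$. By (\ref{eq:H}), there are $\ell'_a\in H^1$ and $\gamma\in\m(T(w)\cap\m^{j-1})$ with
\[
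\sum_i g_i-1+\sum_a\ell_a^{j-1}\ell'_a\equiv w+\gamma\mod\m^{j+1}.
\]
Let $w_1\in W$ be the end point of the path given by (A2). For $\tilde g\in\cG^{k_{j-1}}$, $\tilde\ell'\in(H^1)^n$ and $\tilde w\in W$, define
\[
\Psi_\varepsilon(\tilde g,\tilde\ell',\tilde w)=\sigma_j(\tilde g)+\sum_a j^jG_\varepsilon(\ell_a,\tilde\ell'_a)-\pi_j(\tilde w).
\]
By Lemma \ref{lem:hermite}, this extends smoothly to $\varepsilon=0$, and $\Psi_0(g,\ell',w_1)=0$.

The map $\Psi_0$ is a submersion at this point. Indeed, $T(w_1)+\m^j=T(w)+\m^j$ by Lemma \ref{lem:path}. So the image of the differential maps onto $J^{j-1}$ by the induction hypothesis. It contains $H^j$ by (\ref{eq:H}), since $T(w_1)$ is an ideal with $\ini_{j-1}T(w_1)=\ini_{j-1}T(w)$.

By the implicit function theorem, $\Psi_\varepsilon$ has a zero $(g(\varepsilon),\ell'(\varepsilon),w(\varepsilon))$ at which it is a submersion, depending continuously on $\varepsilon$ and equal to $(g,\ell',w_1)$ at $\varepsilon=0$. For small $\varepsilon>0$, the old Gaussians $g_i(\varepsilon)$, the new Gaussians $G_\varepsilon(\ell_a,\ell_a'(\varepsilon))$ and the germ $w(\varepsilon)$ satisfy (i).

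\medskip\noindent
{\it Step 4: property {\rm (ii)}.} Let $S_\varepsilon$ be the sum of $I(w(\varepsilon))$ and the span of the old Gaussians. Thus $S_0=E+I(w_1)$. By Lemma \ref{lem:path},
\begin{equation}\label{eq:in}
\ini_iS_0=\ini_i(E+I(w))\qquad(i\le j-1).
\end{equation}
Here for $i=j-1$ we use $E\cap(I(w)+\m^{j-1})=0$, which shows that the two sides are $\ini_{j-1}I(w_1)$ and $\ini_{j-1}I(w)$.

At $\varepsilon=0$ the old Gaussians have maximal rank modulo $I(w_1)+\m^e$ for every $e\le j$, and by (A1) this remains true for small $\varepsilon$. Hence each space $(S_\varepsilon+\m^e)/\m^e$, $e\le j$, has constant dimension and varies continuously.

Fix $e\le j$. By the previous paragraph, $(S_\varepsilon+\m^e)/\m^e$ has a basis that is continuous in $\varepsilon\ge0$ and adapted to the filtration by powers of $\m$. Apply the substitution $\bx\mapsto\varepsilon^2\bx$, and divide each basis vector of order $i$ by $\varepsilon^{2i}$. We see that the transformed space converges to $\bigoplus_{i<e}\ini_iS_0$. By Lemma \ref{lem:hermite}, the transformed new Gaussians converge, up to scalar factors, to $\sum_{i<e}b_i\ell_a^i$. Since $b_i\ne0$, it follows from (\ref{eq:in}) and ($\beta$) that for small $\varepsilon>0$ the new Gaussians have rank at least $\min(n,\sum_{i<e}\dim B_i)$ modulo $S_\varepsilon+\m^e$. By (\ref{eq:B}), the old and new Gaussians together have rank $\min(k_j,q_e)$ modulo $I(w(\varepsilon))+\m^e$. This is (ii).
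\end{proof}

It remains to allow a nonzero Hessian.

\begin{prop}\label{prop:hess}
Let $h\in\m^2$ have finite Tjurina number, and let its Hessian have $\iota$ positive eigenvalues. Then $\cK^+(h)$ has a regular realization with $\tau(h)+\iota$ components.
\end{prop}

\begin{proof}
By the splitting lemma we may assume that $h=h_0(\bx)+\sum\pm z_b^2$, with $h_0\in\m^3$ and $\tau(h_0)=\tau(h)$. By Lemma \ref{lem:orbit} and Theorem \ref{thm:real}, a sum $M=\sum g_i$ of $\tau(h)$ Gaussians realizes $\cK^+(h_0)$ regularly at $0$. If there are no variables $\bx$, we take $M=g_1=1$.

We add the variables $z$ one at a time. For a negative square, replace $M$ by $Me^{-z^2}$. For a positive square, replace it by $(M-g_1+g_1\cosh bz)e^{-z^2}$ with $b$ large, which has one more component. In both cases the result is $M(\bx)+z^2v(\bx,z)$, where $v(0)$ is nonzero and has the required sign. So the new germ lies in the required class. Its ideal $I$ is generated by $z$ and the old ideal. On $z=0$ the new components are positive multiples of the old ones, so the realization is regular.
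\end{proof}

\section{Equisingularity types of plane curves}
An equisingularity type with moduli is not an orbit, so Lemma \ref{lem:orbit} does not apply to it. We replace the group action by a flow on Puiseux roots. The module $\Lambda$ below is essentially the maximal ideal of Zariski's saturation \cite{Zariski}.

\begin{prop}\label{prop:es}
Every real equisingularity type of multiplicity $n\ge3$ contains an open subset that is an admissible stratum.
\end{prop}

\begin{proof}
{\it Step 1: a parametrization.} Put $R=\R\{x\}$. After a linear change of coordinates, a germ of the given type is a unit times $\prod_{a=1}^n(y-\eta_a)$, with distinct roots $\eta_a\in\C\{x^{1/n!}\}$ of order at least $1$ in $x$. Complex conjugation, and multiplication of $x^{1/n!}$ by $n!$-th roots of unity, permute these roots. Let $\Lambda$ be the $R$-module of all $\lambda\in\C\{x^{1/n!}\}^n$ whose entries are permuted in the same way and satisfy
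\begin{equation}\label{eq:Lambda}
\ord\lambda_a\ge1,\qquad\ord(\lambda_a-\lambda_b)\ge\ord(\eta_a-\eta_b)\quad(a\ne b).
\end{equation}
For $\lambda,\zeta\in\Lambda$, put
\[
P_\lambda=\prod_a(y-\lambda_a),\qquad dP_\lambda(\zeta)=-\sum_a\zeta_a\frac{P_\lambda}{y-\lambda_a}.
\]
Both $P_\lambda-y^n$ and $dP_\lambda(\zeta)$ lie in $\cN=\bigoplus_{i<n}Rx^{n-i}y^i$. The module $\Lambda$ is free of rank $n$, since it contains the independent vectors $(x\eta_a^i)_a$ for $i<n$, and $dP_\eta$ is injective.

Let $\Lambda^\circ$ be the set where all the second inequalities in (\ref{eq:Lambda}) are equalities. This is an open condition on the residue $\bar\lambda\in\Lambda/x\Lambda\cong\R^n$. By the classical formula
\begin{equation}\label{eq:disc}
\nu(P_\lambda)+n-1=\sum_{a\ne b}\ord(\lambda_a-\lambda_b),
\end{equation}
the Milnor number is constant on $\Lambda^\circ$. We claim that for $\lambda\in\Lambda^\circ$, a unit $u$ and $w=uP_\lambda$,
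\begin{equation}\label{eq:T}
T(w)=P_\lambda\cO\oplus dP_\lambda(\Lambda).
\end{equation}
Varying $u$ and $\lambda$ shows that $T(w)$ contains $P_\lambda\cO+u\,dP_\lambda(\Lambda)$. Conversely, by Theorem \ref{thm:wahl} every element of $T(w)$ is the velocity of an analytic family with constant Milnor number and multiplicity. By (\ref{eq:disc}), the discriminant of its Weierstrass polynomial is a unit times a power of $x$. By Puiseux's theorem with a parameter, the roots then vary analytically, and their differences have constant orders. So their velocity lies in $\Lambda$, and $T(w)=P_\lambda\cO+u\,dP_\lambda(\Lambda)$. Since $T(w)$ is an ideal, we may divide by $u$. This gives (\ref{eq:T}), the sum being direct by Weierstrass division.

The initial form of $P_\lambda$ is monic of degree $n$ in $y$. Therefore the division respects orders:
\begin{equation}\label{eq:div}
\m^e=P_\lambda\m^{e-n}\oplus x^{e-n}\cN\qquad(e\ge n).
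\end{equation}

\medskip\noindent
{\it Step 2: a diagonal form.} Choose bases of $\Lambda$ and $\cN$. Then $\lambda\mapsto P_\lambda-y^n$ is a polynomial map $R^n\to R^n$ with coefficients in $R$. Let $x^{\beta_1+\dots+\beta_i}$ be the largest power of $x$ that divides all $i\times i$ minors of its Jacobian matrix in the polynomial ring $R[\lambda]$. Call a residue $\bar\lambda$ {\it general} if, for each $i$, one of the quotients is nonzero at $(x,\lambda)=(0,\bar\lambda)$. The general residues form a dense open set.

Let $\bar\lambda$ be general and let $z=(z_1,\dots,z_n)$ be variables. Over the local ring $\R\{x,z\}$, the $i\times i$ minors of $dP_{\lambda+z}$ generate the ideal $(x^{\beta_1+\dots+\beta_i})$. In particular, some entry is a unit times $x^{\beta_1}$ and divides all the entries. Clearing its row and column and repeating, we obtain
\begin{equation}\label{eq:smith}
dP_{\lambda+z}=U(z)\operatorname{diag}(x^{\beta_1},\dots,x^{\beta_n})V(z),\qquad U,V\in GL_n(\R\{x,z\}).
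\end{equation}

\medskip\noindent
{\it Step 3: {\rm (A1)} and {\rm (A3)}.} Let $\lambda\in\Lambda^\circ$ have general residue, and let $w=uP_\lambda$. For $e<n$ we have $p_e=q_e=\dim\cO/\m^e$. For $e\ge n$, (\ref{eq:T})--(\ref{eq:smith}) give
\[
p_e=\dim\cO/\m^n+\sum_i\min(\beta_i,e-n),
\]
which does not depend on $\lambda$.

The difference $p_e-q_e$ is the codimension in $\R^2$ of the space of $v$ with $\partial_vP_\lambda\in T(w)+\m^e$. We have $x\,\partial_vP_\lambda=dP_\lambda(\zeta)$, where
\[
\zeta=v_1\,x\frac{d\lambda}{dx}-v_2\,(x,\dots,x)\in\Lambda .
\]
So the condition on $v$ is that $dP_\lambda(\zeta)\in x\,dP_\lambda(\Lambda)+x^{e-n+1}\cN$. By (\ref{eq:smith}), it says that $(V(0)\zeta)_i\equiv0\bmod x$ whenever $\beta_i\le e-n$. If $\lambda$ is replaced by $\lambda+z$ with $z\in x\Lambda$, then neither $V$ nor $\zeta$ changes modulo $x$. Hence $q_e$ depends only on $\bar\lambda$. Being a corank, it is upper semicontinuous in $\bar\lambda$.

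Take a ball around $\bar\eta$ consisting of residues of $\Lambda^\circ$. Among its general points, choose one that minimizes $\sum_{e\le r}q_e$. All the $q_e$ are constant on a small neighbourhood $\Omega$ of this point. Let $W$ be the set of jets of the germs $uP_\lambda$ with $u$ a unit and $\bar\lambda\in\Omega$. The segment from $\eta$ to such a $\lambda$ lies in $\Lambda^\circ$, so $W$ is contained in the given type. By (\ref{eq:T}) the parametrization is a submersion, so $W$ is open in the type. It satisfies (A1) and (A3), where $q_r=\delta(W)$ by Theorem \ref{thm:wahl}.

\medskip\noindent
{\it Step 4: {\rm (A2)}.} Let $w=uP_\lambda\in W$ and $\gamma\in\m T(w)\cap\m^j$. If $j\le n$, then $\gamma\in\m^{n+1}\subset\m^{j+1}$, and the constant path will do. Let $j>n$. For $\zeta\in\Lambda$, the entrywise product $\lambda\zeta/x$ satisfies (\ref{eq:Lambda}) and so lies in $\Lambda$. Moreover
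\[
y\,dP_\lambda(\zeta)=x\,dP_\lambda(\lambda\zeta/x)-\Big(\sum_a\zeta_a\Big)P_\lambda .
\]
Thus $\m T(w)=\m P_\lambda+x\,dP_\lambda(\Lambda)$. By (\ref{eq:div}) we can write
\[
\gamma/u=\theta P_\lambda+x\,dP_\lambda(\zeta),\qquad\theta\in\m^{j-n},\quad dP_\lambda(\zeta)\in x^{j-1-n}\cN .
\]
Let $z(s)\in\R\{x,s\}^n$ be the solution of
\[
dz/ds=V(z)^{-1}V(0)\zeta,\qquad z(0)=0 .
\]
By (\ref{eq:smith}), the derivative of $P_{\lambda+z(s)}$ with respect to $s$ is $U(z(s))U(0)^{-1}dP_\lambda(\zeta)$. Its coordinates are divisible by $x^{j-1-n}$. Hence the coordinates of $P_{\lambda+z(s)}-P_\lambda-s\,dP_\lambda(\zeta)$ are divisible by $x^{j-1-n}s^2$.

For any real $t$ we may substitute $s=tx$. We get $\lambda_t=\lambda+z(tx)\in\lambda+x\Lambda$, and
\[
P_{\lambda_t}-P_\lambda-tx\,dP_\lambda(\zeta)\in x^{j+1-n}\cN\subset\m^{j+1}.
\]
The residue of $\lambda_t$ is constant, so $w_t=u(1+t\theta)P_{\lambda_t}$ is a path in $W$. It satisfies $w_t\equiv w+t\gamma\bmod\m^{j+1}$.
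\end{proof}

\section{Classification}
We first show how to combine realizations. In the plane, the type of the germ $xy$ is called a {\it saddle}.

\begin{lem}\label{lem:glue}
\begin{enumerate}
\item If two lists of strata have regular realizations with $k$ and $k'$ components, then their union has one with $k+k'$ components. The second list may be empty.
\item Let $d=2$. If a list has a regular realization with $k\ge1$ components, then the list with one more saddle has one with $k+1$ components.
\item Let $d=2$. A pair of saddles has a regular realization with two components.
\end{enumerate}
\end{lem}

\begin{proof}
1. Translate the second mixture far away and add it to the first. Near the marked points of either mixture, the components of the other tend to zero with all derivatives. The claim follows from transversality.

2. Let $M$ be the given sum of Gaussians. Choose coordinates so that the line $y=0$ avoids the marked points. For large $x_0$ we have $M(x_0,0)<1$ and $M_{xx}(x_0,0)>0$. There is a univariate Gaussian $G$ with
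\[
G(x_0)=1-M(x_0,0),\quad G'(x_0)=-M_x(x_0,0),\quad G''(x_0)=-\tfrac12M_{xx}(x_0,0),
\]
because these values give $(\log G)''(x_0)<0$. Add the component $G(x)e^{-y^2/\varepsilon^2}$ and let $\varepsilon\to0$. Near the marked points it tends to zero with all derivatives. In the coordinates $(x,Y)=(x,y/\varepsilon)$, the new sum tends smoothly to $M(x,0)+G(x)e^{-Y^2}$, which has a nondegenerate saddle of height $1$ at $(x_0,0)$.

In the limit, the old conditions are regular in the old weights and points, and do not involve the new weight. The three conditions at the saddle are regular in $x$, $Y$ and the new weight. So the whole system has a regular solution for small $\varepsilon>0$.

3. Put $a=\tanh1$ and $b=1-a^2$. The functions
\[
g_\pm=\kappa\exp\big(-ax^2/2-y^2-ay\pm x(1+y)\big),\qquad\kappa>0,
\]
are Gaussians since $a>1/2$. The function $\log(g_++g_-)$ is even in $x$ and has critical points at $(\pm1,0)$. Its Hessian determinant there is $(a-b)(2-b)-(a+b)^2$, which is negative because $0<a-b<1/2$ and $a+b>1$. Choose $\kappa$ so that $g_++g_-=1$ at these points. The values of $(g_+,g_-)$ there are proportional to $(e,e^{-1})$ and $(e^{-1},e)$, so the realization is regular.
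\end{proof}

\begin{lem}\label{lem:exact}
Let $W_1,\dots,W_s$ be semialgebraic strata, on each of which the Milnor number is finite and constant. Suppose that they have a regular realization with $k$ components. Then, for a nonempty open set of means and covariance matrices, there is a regular realization whose contour has no other singular points.
\end{lem}

\begin{proof}
Regular realizations exist for an open set of parameters. In this set, choose parameters for which the conclusion of Theorem \ref{thm:trans} holds for the list $W_1,\dots,W_s,W_0$. The realizations of this longer list form a manifold of dimension $k-\sum_{a\ge1}\delta(W_a)-1$, or the empty set. So they cannot project onto the manifold of regular realizations of $W_1,\dots,W_s$. Hence some regular realization has no other singular points.

This property survives a small change of the parameters. The contours stay in a compact set, so a new singular point would have to be close to some $\bx_a$. But the sum of the Milnor numbers of the complex critical points near $\bx_a$ is conserved, and the marked point accounts for all of it.
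\end{proof}

We can now prove the main results.

\begin{thm}\label{thm:plane}
Let $d=2$ and $k\ge1$.
\begin{enumerate}
\item Fix any covariance matrices. For almost all means, every contour of $F$ has finitely many singular points, all of finite Milnor number, and their equisingular codimensions satisfy $\sum\tes\le k$.
\item Let $W_1,\dots,W_s$ be real equisingularity types with $\sum_a\tes(W_a)\le k$, excluding the case of a saddle with $k=1$. Then there is a nonempty open set of means and covariance matrices for which some contour of $F$ has exactly $s$ singular points, of types $W_1,\dots,W_s$.
\end{enumerate}
\end{thm}

\begin{proof}
There are countably many finite lists of real equisingularity types, and $\tes\ge1$ for each type. So statement 1 follows from Proposition \ref{prop:finite} and Theorem \ref{thm:trans}.

A type of multiplicity at least $3$ has a regular realization with $\tes$ components, by Proposition \ref{prop:es} and Theorem \ref{thm:real}. A type of multiplicity $2$ other than the saddle contains a germ $-y^2\pm x^{n+1}$ with negative semidefinite Hessian. Here $\tes=\tau=n$ and $I^{es}(w)=w\cO+J(w)$, so Proposition \ref{prop:hess} gives a regular realization with $\tes$ components.

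We combine these realizations by Lemma \ref{lem:glue}(1), and add the saddles one at a time by Lemma \ref{lem:glue}(2). If all the types are saddles, then $k\ge2$, and we start instead from Lemma \ref{lem:glue}(3), forgetting one marked point if $s=1$. Any remaining components are added by Lemma \ref{lem:glue}(1). Statement 2 now follows from Lemma \ref{lem:exact}.
\end{proof}

For $h\in\m^2$, let $\iota(h)$ be the smaller of the numbers of positive and negative eigenvalues of its Hessian. Thus $\iota(h)=0$ if and only if the Hessian is semidefinite.

\begin{thm}\label{thm:general}
Let $d,k\ge1$, and fix germs $h_1,\dots,h_s\in\m^2$ with finite Tjurina numbers.
\begin{enumerate}
\item Suppose $\sum_a\tau(h_a)>k$, and fix any covariance matrices. For almost all means, no contour of $F$ has $s$ distinct singular points of contact classes $\cK(h_1),\dots,\cK(h_s)$.
\item Suppose $\sum_a(\tau(h_a)+\iota(h_a))\le k$. For a nonempty open set of means and covariance matrices, some contour of $F$ has exactly $s$ singular points, of these contact classes, and the weights deform them versally. Those $h_a$ that have a local maximum at $0$ can be realized as modes.
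\end{enumerate}
In particular, if all the Hessians are semidefinite, then the list occurs for a set of parameters of positive measure if and only if $\sum_a\tau(h_a)\le k$.
\end{thm}

\begin{proof}
Statement 1 is Theorem \ref{thm:trans}. For statement 2, replace $h_a$ by $-h_a$ if its Hessian has more positive than negative eigenvalues. This does not affect the germs with a local maximum. Then apply Proposition \ref{prop:hess}, Lemma \ref{lem:glue}(1) and Lemma \ref{lem:exact} to the strata $\cK^+(h_a)$. The last assertion follows by Fubini's theorem.
\end{proof}

\begin{rem}
The restriction to almost all means cannot be dropped. Three isotropic bivariate components centred at the vertices of an equilateral triangle can have four modes of the same height \cite{SGS}. The saddle shows that the term $\iota$ cannot simply be omitted from Theorem \ref{thm:general}(2). We have not determined the exact number of components for indefinite Hessians when $d\ge3$.
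\end{rem}

\section{Examples}
\begin{exam}[Two components]
Let $d=k=2$, as in \cite{KMUU}. For almost all means, a singular contour has one or two nondegenerate singular points, or a single $A_2$ point. When these are fold points of $F$, they correspond to an ordinary tangent, a bitangent and an ordinary inflectional tangent of the singular value curve of $F$.
\end{exam}

\begin{exam}[Flat modes in the plane]
If the Hessian vanishes at a mode, then so does the cubic term, and hence $\tes\ge8$. So for $k\le7$ and almost all means, no choice of proportions gives a bivariate mode with zero Hessian. For $k=8$, the type $X_9$ of $-x^4-y^4$ occurs for an open set of parameters. The contact class of this particular germ has $\tau=9$ and needs nine components. The extra component fixes the modulus.
\end{exam}

\begin{exam}[Higher singularities]
The least number of components for which an ordinary $n$-fold point ($n\ge3$) occurs persistently on a bivariate contour is $n(n+1)/2-2$. In $\R^d$, the least number for a mode that is contact equivalent to $-x_1^{2n_1}-\dots-x_d^{2n_d}$ is $\prod_b(2n_b-1)$.
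\end{exam}

\end{document}
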